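# AN INTERIOR MAPPING THEOREM FOR CONVEX CONES OF LINEAR SURJECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\mathcal K$ be a closed convex cone of $k\times n$ matrices, $k\ge2$. We prove that all nonconstant Sobolev mappings on domains in $R^n$ with derivative in $\mathcal K$ are continuous and open if and only if every nonzero member of $\mathcal K$ is surjective. The derivative may vanish or be unbounded. This unifies the open mapping theorem for holomorphic functions and the interior mapping theorem of Clarke and Pourciau. The main tool is a doubling inequality, which also gives strong unique continuation for every closed convex cone without matrices of rank one. For cones generated by a bounded convex set of uniformly open operators, we prove openness of nonconstant continuous mappings between reflexive Banach spaces of dimension at least two.

**Key words:** Interior mapping, convex cone, differential inclusion, unique continuation, reflexive Banach space.

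**Classification:** 58C15, 47J07, 30C65, 35B60

---

**1. Introduction.** Graves [7] showed that a continuously differentiable mapping with surjective derivative is open. Clarke [4] and Pourciau [16] obtained the same conclusion for Lipschitz mappings of Euclidean spaces whose derivatives lie in a compact convex set of surjections. Fabian and Preiss removed both the finite dimension and the compactness. Write $B(x,r)$ for the closed ball and $B_X$ for the closed unit ball of $X$. For continuous mappings on open sets their result reads as follows, the error term having been absorbed as in [6, Remark 5].

**Theorem 1** ([6, Theorem 2]). Let $X,Y$ be reflexive Banach spaces and $\alpha>0$. Let $\mathcal M$ be a convex subset of the unit ball of $\mathcal L(X,Y)$ such that $L(B_X)\supset\alpha B_Y$ for all $L\in\mathcal M$. Let $\Omega\subset X$ be open and $F:\Omega\to Y$ continuous. Suppose that to each $x\in\Omega$ and $h\in X$ there correspond $\varepsilon\in(0,1]$ and $L\in\mathcal M$ with

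$$F(x+\varepsilon h)-F(x)=\varepsilon Lh. \tag{1}$$

If $B(x,r)\subset\Omega$, then $F(B(x,r))$ contains the open ball with centre $F(x)$ and radius $\alpha r$.

Like later results of this kind [3], [9], [12], Theorem 1 keeps the approximating operators away from zero. It therefore misses the classical interior mappings, such as $z\mapsto z^2$. Higher order theorems, for instance [2], do reach critical points, but they need higher derivatives. We show that, for targets of dimension at least two, no bound on the size of the derivative is needed. By a domain we mean a connected open set.

**Theorem 2.** Let $k\ge2$ and let $\mathcal K$ be a closed convex cone of real $k\times n$ matrices. The following assertions are equivalent.

(i) Every nonzero matrix in $\mathcal K$ has rank $k$.

(ii) If $\Omega\subset R^n$ is a domain, $F\in W^{1,1}_{loc}(\Omega,R^k)$ and $DF\in\mathcal K$ almost everywhere, then $F$ has a locally Hölder continuous representative, and this is either constant or open.

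Moreover, if (i) holds and $F$ in (ii) is not constant, then for each $x_0\in\Omega$ there are $c,p>0$ such that $F(B(x_0,r))\supset B(F(x_0),cr^p)$ for all small $r$.

The cone may contain lines. The complex linear functionals on $C^m$ give the open mapping theorem for holomorphic functions. The cone over a small compact convex neighbourhood of Clarke's generalized Jacobian gives the theorem of Clarke and Pourciau for $k\ge2$. An example of mixed type is the inequality $|\bar\partial f|\le\kappa\operatorname{Re}(\partial f/\partial z_1)$, $0<\kappa<1$, for functions of several complex variables.

For cones over the sets occurring in Theorem 1 we have an estimate independent of the dimension. Put

$$\omega(x,r)=\sup\{\|F(z)-F(x)\|:z\in B(x,r)\}.$$

**Theorem 3.** Let $X,Y,\alpha,\mathcal M$ be as in Theorem 1, with $\dim Y\ge2$. Let $\Omega\subset X$ be a domain and $F:\Omega\to Y$ continuous. Suppose that to each $x\in\Omega$ and $h\in X$ there correspond $\varepsilon\in(0,1]$, $\lambda\ge0$ and $L\in\mathcal M$ with

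$$F(x+\varepsilon h)-F(x)=\varepsilon\lambda Lh. \tag{2}$$

Then there is $c>0$, depending only on $\alpha$, such that

$$F(B(x,r))\supset B\big(F(x),c\,\omega(x,cr)\big)\quad\text{whenever } B(x,r)\subset\Omega. \tag{3}$$

The mapping $F$ is either constant or open. If it is not constant and $\Omega=X$, then $F(X)=Y$.

For example, if $L$ is a bounded linear surjection between Hilbert spaces of dimension at least two, Theorem 3 applies to $F(x)=\|x\|^\beta Lx$ for all $\beta>-1$. At the origin, Theorem 1 applies only for $\beta=0$.

The closest earlier results concern cones of invertible operators. For $n=k$ and $F\in W^{1,n}_{loc}$, Theorem 2 follows from Reshetnyak's theory of mappings with bounded distortion [18], which uses the topological degree. Kovalev [13] proved that nonconstant $\delta$-monotone mappings of a Hilbert space of dimension at least two are open and quasisymmetric. This is the model for Theorem 3 and corresponds to $\mathcal M=\{L:\|L\|\le1,\ \langle Lh,h\rangle\ge\alpha\|h\|^2\}$. Nondegeneracy and unique continuation for planar inclusions are treated in [11] and [5]. Convex cones without matrices of rank one also occur in the higher integrability theorems of [1] and [8]. We know of no earlier result covering general cones in Theorem 2 for $n>k$, in Theorem 3, or in Corollary 1 below.

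Theorem 2 is proved in three stages. We first show that the distance of $DF$ from the largest subspace of $\mathcal K$ is a doubling weight (Lemma 1). This leads to a shifted mean value property, and so to a Harnack inequality, for each component of $F$ (Lemmas 2–4). Finally we show that the oscillation of $F$ is doubling (Lemma 5), which allows us to solve $F(x)=y$ by successive approximations. Theorem 3 is proved in Section 4, where averaging along a segment brings us back to the situation of [6].

**2. A doubling principle and its consequences.** In this section and the next, $\mathcal K$ is a closed convex cone of $k\times n$ matrices, $\Omega\subset R^n$ is a domain, and $F\in W^{1,1}_{loc}(\Omega,R^k)$ satisfies $DF\in\mathcal K$ almost everywhere. Matrices carry the Euclidean scalar product $A:B$ and norm $|A|$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\mathcal K$. They may change from line to line.

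Let $W=\mathcal K\cap(-\mathcal K)$ and let $\Pi$ be the orthogonal projection onto $W^\perp$. Then $\mathcal K+W=\mathcal K$, and the cone $\Pi\mathcal K=\mathcal K\cap W^\perp$ contains no line. Hence

$$\mathcal B=\operatorname{conv}\{A\in\mathcal K\cap W^\perp:|A|=1\}$$

is a compact convex subset of $\mathcal K\setminus\{0\}$. It is empty if $\mathcal K=W$. We put

$$\mu(E)=\int_E|\Pi DF|,\qquad m(x,r)=r^{1-n}\mu(B(x,r)).$$

**Lemma 1.** Suppose that $\mathcal K$ contains no matrix of rank one. Then there is a positive integer $N$, depending only on $\mathcal K$, such that

$$m(x,R)\le C(R/r)^N m(x,r)\quad\text{whenever } 0<r\le R\text{ and } B(x,R)\subset\Omega. \tag{4}$$

**Proof.** We may assume $\mathcal K\ne W$. We shall construct a divergence free field with values in $W^\perp$, supported in the unit ball, which is positive on $\mathcal B$ near the boundary of the ball.

For $\xi\in R^n$ define $T(\xi):W^\perp\to R^k$ by $T(\xi)\sigma=\sigma\xi$. Its adjoint is $T(\xi)^*a=\Pi(a\otimes\xi)$. This is injective for $\xi\ne0$, since $W$ contains no matrix of rank one. So $G(\xi)=T(\xi)T(\xi)^*$ is positive definite for $\xi\ne0$. The operator

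$$P(\xi)=\det G(\xi)\,I-T(\xi)^*\operatorname{adj}G(\xi)\,T(\xi)$$

on $W^\perp$ is a homogeneous polynomial of degree $2k$ in $\xi$. We have $T(\xi)P(\xi)=0$, and $P(\xi)\sigma=\det G(\xi)\,\sigma$ if $\sigma\xi=0$.

Let $|\xi|=1$. The range of $T(\xi)^*$ misses $\mathcal B$, because $\Pi(a\otimes\xi)\in\mathcal B$ would imply $0\ne a\otimes\xi\in\mathcal K$. Separating these two sets in $W^\perp$, we find $\sigma_\xi\in W^\perp$ with $\sigma_\xi\xi=0$ and $\sigma_\xi:A>0$ for all $A\in\mathcal B$. Then $(P(x)\sigma_\xi):A>0$ for all $A\in\mathcal B$ and all $x$ near $\xi$. A partition of unity gives a smooth $s:R^n\to W^\perp$ such that

$$(P(x)s(x)):A>0\quad\text{for } |x|=1,\ A\in\mathcal B.$$

The function $(1-|x|^2)_+^{2k}s(x)$ has bounded weak derivatives up to order $2k$. Put

$$\sigma=P(D)\big[(1-|x|^2)_+^{2k}s(x)\big],\qquad D=(\partial_1,\dots,\partial_n).$$

This field is bounded, has values in $W^\perp$ and vanishes outside the unit ball. It satisfies $\operatorname{div}\sigma=T(D)\sigma=0$ in the sense of distributions on $R^n$. Inside the ball it is smooth up to the boundary, with boundary values $(2k)!\,4^kP(x)s(x)$. Consequently there is $\theta\in(0,1)$ such that, for all $A\in\mathcal K$,

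$$\sigma(x):A\ge c|\Pi A|\ \text{ if }\theta<|x|<1,\qquad |\sigma(x):A|\le C|\Pi A|\ \text{ if }|x|\le\theta.$$

If $B(x,R)\subset\Omega$, then $\int\sigma((z-x)/R):DF(z)\,dz=0$. Therefore

$$c\,\mu\big(B(x,R)\setminus B(x,\theta R)\big)\le C\mu(B(x,\theta R)).$$

Thus $\mu(B(x,R))\le C\mu(B(x,\theta R))$, and (4) follows by iteration.

**Remark 1.** a) The formula for $P$ is a known way of producing annihilators and potentials of differential operators; see [19], [17].

b) By (4) and the monotonicity of $\mu$, the numbers $m(z,s)$ and $m(x,r)$ are comparable if $|z-x|/r$, $s/r$ and $r/s$ are bounded and a sufficiently large multiple of $B(x,r)$ lies in $\Omega$. We use this without further mention.

c) By (4), the open set of points near which $\mu$ vanishes is also closed in $\Omega$. So either $\mu=0$, or every ball in $\Omega$ has positive measure. In the second case, to each compact $E\subset\Omega$ there correspond $c_E,r_E>0$, depending also on $F$, such that $m(x,r)\ge c_Er^N$ for $x\in E$ and $r\le r_E$.

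d) If $\mu=0$, then $\operatorname{div}\Pi DF=0$. This system has constant coefficients and is elliptic, its symbol being $G(\xi)$ up to sign. Hence $F$ is real analytic.

**Corollary 1.** Suppose that $\mathcal K$ contains no matrix of rank one. If for some $x\in\Omega$ and $b\in R^k$

$$\int_{B(x,r)}|F-b|=O(r^j)\quad\text{as } r\to0,\text{ for every } j,$$

then $F=b$ almost everywhere in $\Omega$.

**Proof.** Suppose $\mu\ne0$. Separating $\mathcal B$ from $0$, choose $\sigma_0\in W^\perp$ with $\sigma_0:A\ge|\Pi A|$ on $\mathcal K$. Let $\chi\ge0$ be smooth, supported in $B(x,r)$, equal to $1$ on $B(x,r/2)$, and with $|\nabla\chi|\le C/r$. Integration by parts gives

$$\mu(B(x,r/2))\le\int\chi\,\sigma_0:DF\le\frac Cr\int_{B(x,r)}|F-b|,$$

which contradicts Remark 1c). So $\mu=0$ and $F$ is analytic. As $F-b$ vanishes to infinite order at $x$, it vanishes identically.

**Remark 2.** The assumption on the rank is necessary: if $0\ne a\otimes\xi\in\mathcal K$, take $F(x)=\langle\xi,x\rangle_+\,a$. Convexity cannot be omitted either. Iwaniec, Verchota and Vogel [10] constructed a nonconstant Lipschitz mapping $R^2\to R^4$ which is constant on a half-plane and whose derivative lies in a closed cone without matrices of rank one; see also [15, Remark 1.11].

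**3. Mean value lemmas and the proof of Theorem 2.** In the lemmas of this section we assume that $k\ge2$ and that (i) of Theorem 2 holds. In particular, Lemma 1 applies.

**Lemma 2.** For every unit vector $y\in R^k$ the following hold, with constants independent of $y$.

(a) $|A|\le C|A^Ty|$ for all $A\in\mathcal K$.

(b) There is $h\in R^n$, $|h|\le1$, such that $c|\Pi A|\le\langle y,Ah\rangle\le|\Pi A|$ for all $A\in\mathcal K$.

(c) There are a symmetric matrix $S$ with $cI\le S\le I$, and linear functionals $b_1,\dots,b_n$ on $W^\perp$ of norm at most $C$, such that in the sense of distributions

$$\operatorname{div}\big(S\nabla\langle y,F\rangle\big)=\sum_i\partial_i\,b_i(\Pi DF). \tag{5}$$

**Proof.** Assertion (a) follows from (i) by compactness.

(b) If $\mathcal K=W$, take $h=0$. Otherwise, for $A\in\mathcal B$ and $A'\in W$, (a) gives

$$|(A-A')^Ty|\ge|A-A'|/C\ge|A|/C\ge c.$$

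So the compact convex set $\{A^Ty:A\in\mathcal B\}$ has distance at least $c$ from the subspace $\{A^Ty:A\in W\}$. Take for $h$ a unit vector which is orthogonal to this subspace and satisfies $\langle A^Ty,h\rangle\ge c$ on $\mathcal B$.

(c) Let $\mathcal Q$ be the Euclidean space of symmetric bilinear mappings $R^n\times R^n\to R^k$. Let $\mathcal Q_0$ consist of those $Q$ for which $Q(x,\cdot)\in W$ for all $x$. Denote by $Q_y$ the symmetric matrix of the form $\langle y,Q\rangle$.

Let $Q\in\mathcal Q_0$. If $Q_yx=0$ for some $y\ne0$, then $Q(x,\cdot)$ is not surjective, and so it is zero. Thus all the matrices $Q_y$, $y\ne0$, have the same kernel. Since $R^k\setminus\{0\}$ is connected, they also have the same signature. But $Q_{-y}=-Q_y$. Hence, if $Q\ne0$, each $Q_y$ has a negative eigenvalue. By compactness, the least eigenvalue of $Q_y$ is at most $-c|Q|$ for all $Q\in\mathcal Q_0$ and $|y|=1$.

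Let $M$ be positive semidefinite with trace one, and let $Q\in\mathcal Q_0$. Then $|M-Q_y|\ge c|Q|$ and $|M-Q_y|\ge n^{-1/2}-|Q|$. So the compact convex set of such $M$ has distance at least some $c'>0$, independent of $y$, from the subspace $\{Q_y:Q\in\mathcal Q_0\}$. Separation gives a symmetric $S$ with $|S|=1$ which is orthogonal to this subspace and satisfies $S:M\ge c'$ for all such $M$. Thus $c'I\le S\le I$.

The functional $Q\mapsto S:Q_y$ on $\mathcal Q$ has norm at most one and vanishes on $\mathcal Q_0$. The latter is the kernel of the fixed linear mapping $Q\mapsto(\Pi Q(e_i,\cdot))_{i\le n}$. Hence $S:Q_y=\sum_i b_i(\Pi Q(e_i,\cdot))$ with $\|b_i\|\le C$. Applying this to the second derivatives of mollifications of $F$ and passing to the limit, we get (5).

Fix a smooth radial function $\varphi\ge0$ with integral one, supported in the unit ball and positive on $B(0,1/2)$. For a unit vector $y$ and the corresponding $S$, put

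$$\varphi^y_r(x)=r^{-n}(\det S)^{-1/2}\varphi(S^{-1/2}x/r).$$

This kernel has integral one, is supported in $B(0,r)$, and is at most $Cr^{-n}$. It is at least $cr^{-n}$ on $B(0,c_0r)$, where $c_0\in(0,1)$ depends only on $\mathcal K$.

We call a pair $(x,r)$ *admissible* if $B(x,\Lambda r)\subset\Omega$. Here $\Lambda$ is a large number depending only on $\mathcal K$, which we may enlarge finitely many times.

**Lemma 3.** Let $|y|=1$, let $h$ be given by Lemma 2, and put $u=\langle y,F\rangle$ and $U(x,r)=(u*\varphi^y_r)(x)$. If $B(x,r)\subset\Omega$, then

$$|D_x^j\partial_rU(x,r)|\le C_jr^{-1-j}m(x,r),\qquad j=0,1,\dots, \tag{6}$$

$$c\,m(x,r)\le r\,\partial_hU(x,r)\le C\,m(x,r). \tag{7}$$

Further, there is $a>0$, depending only on $\mathcal K$, with the following property. If $(x,r)$ is admissible and $x$ is a Lebesgue point of $F$, then

$$U(x-arh,r)\le u(x)\le U(x+arh,r),\qquad |u(x)-U(x,r)|\le C\,m(x,r). \tag{8}$$

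**Proof.** Let $\psi$ be the smooth radial function supported in the unit ball with $\nabla\psi(x)=-x\varphi(x)$. Form $\psi_r^y$ in the same way as $\varphi_r^y$. Then

$$\partial_r\varphi^y_r=-r^{-1}\operatorname{div}(x\varphi^y_r)=r\operatorname{div}(S\nabla\psi^y_r).$$

Hence (5) gives $\partial_rU=r\sum_i b_i(\Pi DF)*\partial_i\psi^y_r$, which implies (6).

Next, $\partial_hU=\langle y,DF\,h\rangle*\varphi_r^y$. By Lemma 2(b), this lies between $cr^{-n}\mu(B(x,c_0r))$ and $Cr^{-n}\mu(B(x,r))$. So (7) follows from Lemma 1.

By (6) and (7) there is $a$ with $|\partial_rU|\le a\,\partial_hU$. Thus $U(x+arh,r)$ is nondecreasing in $r$, and $U(x-arh,r)$ is nonincreasing. At a Lebesgue point both tend to $u(x)$ as $r\to0$. This proves the first part of (8). By (7), the number $U(x,r)$ lies between the same two bounds, and these differ by at most $Cm(x,r)$.

**Lemma 4.** The mapping $F$ has a locally Hölder continuous representative. For this representative, every admissible $(x,r)$ and every unit vector $y$,

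$$\omega(x,r)+m(x,r)\le C\max_{z\in B(x,\Lambda r)}\langle y,F(z)-F(x)\rangle. \tag{9}$$

**Proof.** We begin with a Harnack inequality. Let $v=\langle y,F\rangle+\text{const}$ be nonnegative almost everywhere on $B(x,\Lambda_0r)\subset\Omega$, where $\Lambda_0$ is large in terms of $\mathcal K$. Put $V(\cdot,s)=v*\varphi_s^y$, and let $z,z'\in B(x,r)$ be Lebesgue points. By (8), the positivity of $V$, and (7),

$$v(z)\ge V(z-arh,r)-V(z-(a+1)rh,r)\ge c\,m(x,r).$$

With $R=3r/c_0$ we have $\varphi^y_r(z'-\cdot)\le C\varphi^y_R(z-\cdot)$, so that $V(z',r)\le CV(z,R)$. Applying (8) at $z'$ and at $z$, we obtain $v(z')\le Cv(z)+Cm(x,r)$. Altogether,

$$m(x,r)+\operatorname*{ess\,sup}_{B(x,r)}v\le C\operatorname*{ess\,inf}_{B(x,r)}v. \tag{10}$$

By (8), $u=\langle y,F\rangle$ is locally essentially bounded. As in [14], apply (10) to $u$ minus its essential infimum on $B(x,\Lambda_0r)$. It shows that the essential oscillation of $u$ on $B(x,r)$ is at most a fixed fraction, smaller than one, of that on $B(x,\Lambda_0r)$. Hence $F$ has a locally Hölder continuous representative. For it, (8) holds at every point.

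Let $d$ be the maximum in (9), with $\Lambda\ge2\Lambda_0$. Apply (10), with $-y$ and $2r$ in place of $y$ and $r$, to $v=d+u(x)-u$. Since $v(x)=d$, we get

$$m(x,r)\le Cd,\qquad |u-u(x)|\le Cd\ \text{ on } B(x,2r).$$

Let $e$ be any unit vector in $R^k$. The derivative of $F*\varphi^e_r$ lies in $\mathcal K$, because $\mathcal K$ is closed and convex. So Lemma 2(a) gives, on $B(x,r)$,

$$|\nabla(\langle e,F\rangle*\varphi_r^e)|\le C|\nabla(u*\varphi_r^e)|\le Cd/r.$$

By (8) for the vector $e$, the functions $\langle e,F\rangle$ and $\langle e,F\rangle*\varphi^e_r$ differ on $B(x,r)$ by at most $Cm(x,r)\le Cd$. Therefore $\omega(x,r)\le Cd$.

**Lemma 5.** Let $F$ be nonconstant and $x_0\in\Omega$. Then there are positive $r_0,c,C$ and a positive integer $p$, depending also on $F$ and $x_0$, such that

$$\omega(x,r)\ge cr^p,\qquad\omega(x,2r)\le C\omega(x,r)\qquad\text{for } x\in B(x_0,r_0),\ 0<r\le r_0. \tag{11}$$

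**Proof.** Fix $r_1\le1$ with $B(x_0,4r_1)\subset\Omega$, and let $r_0\le r_1$ be sufficiently small. By (4) and (9),

$$m(x,r)\le Cm(x,r/\Lambda)\le C\omega(x,r). \tag{12}$$

If $\mu\ne0$, the first inequality of (11) follows from (12) and Remark 1c).

If $\mu=0$, then $F$ is analytic. So some derivative of order $p\ge1$ is nonzero at $x_0$, and hence near $x_0$. Consider the Taylor polynomial of degree $p$ of $F-F(x)$ at $x$. By scaling and the equivalence of norms on polynomials of degree at most $p$, its maximal modulus on $B(x,r)$ is at least $cr^p$. The remainder is $O(r^{p+1})$, so the first inequality holds again. In both cases we may increase $p$ so that $p\ge N$.

Let $U$ correspond to a coordinate vector $y$, and let $z\in B(x,2r)$. By (6) and (4),

$$|D_x^{p+1}U(z,r)|\le|D_x^{p+1}U(z,r_1)|+C\int_r^{r_1}s^{-p-2}(s/r)^Nm(z,r)\,ds\le C+Cr^{-p-1}m(x,r).$$

Taylor's formula and (8), applied to each coordinate, now give a polynomial mapping $\Phi$ of degree at most $p$ such that

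$$|F-\Phi|\le C\big(r^{p+1}+m(x,r)\big)\le C\omega(x,r)\quad\text{on } B(x,2r).$$

Here we used (12) and the first inequality of (11). The oscillation of $\Phi$ on $B(x,2r)$ is at most a constant, depending on $p$ and the dimensions, times its oscillation on $B(x,r)$. The second inequality follows.

**Proof of Theorem 2.** A nonzero matrix of rank less than $k$ defines a linear mapping which is neither constant nor open. So (ii) implies (i).

Assume (i). Lemma 4 gives the Hölder continuity. Let $F$ be nonconstant and $x_0\in\Omega$. Apply (9) with radius $r/\Lambda$, and then (11). After decreasing $r_0$, we obtain $\gamma\in(0,1)$ with the following property. For $x\in B(x_0,r_0)$, $0<r\le r_0$ and $|y|=1$ there is $x'\in B(x,r)$ such that

$$\langle y,F(x')-F(x)\rangle\ge\gamma\,\omega(x,r).$$

Let $b\in R^k$, and suppose that $\delta=|b-F(x)|$ satisfies $0<\delta\le cr_0^p$, with $c$ from (11). Since $\omega(x,\cdot)$ is continuous, there is $r\le r_0$ with $\omega(x,r)=\gamma\delta$. Choose $x'$ for this $r$ and $y=(b-F(x))/\delta$. Then

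$$|x'-x|\le(\delta/c)^{1/p},\qquad |b-F(x')|^2\le\delta^2-2\gamma^2\delta^2+\gamma^2\delta^2=(1-\gamma^2)\delta^2.$$

Start from $x_0$, with $b$ close to $F(x_0)$, and repeat this step, stopping if the value $b$ is attained. The errors decrease geometrically, so the sum of the lengths of the steps is at most $C|b-F(x_0)|^{1/p}$. In particular the points stay in $B(x_0,r_0)$. They converge to a solution of $F(x)=b$ with $|x-x_0|\le C|b-F(x_0)|^{1/p}$. This proves (ii) and the last assertion of the theorem.

It follows that the test of Clarke and Pourciau may be applied to the directions of the Jacobian matrices alone.

**Corollary 2.** Let $F$ be a Lipschitz mapping of a neighbourhood of $x_0\in R^n$ into $R^k$, $k\ge2$. Consider all limits of $DF(x_j)/|DF(x_j)|$, where $x_j\to x_0$ and $DF(x_j)$ exists and is nonzero. If their convex hull consists of matrices of rank $k$, then $F$ is constant or open on some neighbourhood of $x_0$.

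**Proof.** If there are no such limits, $F$ is constant near $x_0$. Otherwise the convex hull is compact, so for small $\varepsilon$ its closed $\varepsilon$-neighbourhood consists of matrices of rank $k$. The cone over this neighbourhood is closed and convex, satisfies (i), and contains $DF$ almost everywhere near $x_0$.

**Remark 3.** None of the standing assumptions of Theorem 2 can be dropped.

a) For $k=1$ consider $F(x)=\max(x_1,0)$.

b) The derivative of $F(x)=(|x|-1)_+^2\,x$ is everywhere zero or positive definite, so the cone must be closed.

c) The derivative of $(x_1,x_2)\mapsto(|x_1|,x_2)$ is orthogonal almost everywhere, so the cone must be convex.

The mappings $z\mapsto z^j$ show moreover that $p$ cannot be bounded in terms of $\mathcal K$.

**4. Averaging lemmas and the proof of Theorem 3.** We now work under the hypotheses of Theorem 3; note that $\alpha\le1$. The constants $c,C$, and the number $\Lambda$ in the definition of admissible pairs, depend only on $\alpha$. We use three facts from [6].

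(A) For each unit $y^*\in Y^*$ there is a unit $h\in X$ such that $\langle y^*,Lh\rangle\ge\alpha$ for all $L\in\mathcal M$ ([6, Lemma 2]).

(B) The space $Y$ has a norm $\|\cdot\|_1$, Fréchet differentiable off the origin, with $\|\cdot\|\le\|\cdot\|_1\le2\|\cdot\|$. This is a consequence of Troyanski's theorem; see the proof of [6, Theorem 2].

(C) Let $H:B(x,2s)\to Y$ be continuous and $\varrho>0$. Suppose that for all $z\in B(x,s)$ and $y\ne H(z)$ there is $z'\in B(x,2s)$, $z'\ne z$, with
$$\varrho\|z'-z\|\le\|y-H(z)\|_1-\|y-H(z')\|_1.$$
Then $H(B(x,s))$ contains every $y$ with $\|y-H(x)\|_1\le\varrho s$ ([6, Corollary 1]).

Call $h\in B_X$ *adapted* to a unit functional $y^*$ if $\langle y^*,Lh\rangle\ge\alpha/2$ for all $L\in\mathcal M$. Put $\eta=\alpha/8$. We claim that if $h$ is adapted to $y^*$, $\|z^*-y^*\|\le\eta$, $\|e-h\|\le\eta$, $t>0$ and $[x,x+te]\subset\Omega$, then

$$\langle z^*,F(x+te)-F(x)\rangle\ge\eta\|F(x+te)-F(x)\|. \tag{13}$$

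Indeed, for $L\in\mathcal M$ we have $\langle z^*,Le\rangle\ge\alpha/2-\eta(2+\eta)\ge\eta(1+\eta)\ge\eta\|Le\|$. Let $t'\in[0,t]$ be the largest number for which (13) holds with $t'$ in place of $t$. If $t'<t$, then (2), applied at $x+t'e$ to the vector $(t-t')e$, gives a larger one. So $t'=t$.

**Lemma 6.** If $(x,r)$ is admissible and $h$ is adapted to $y^*$, then

$$c\,\omega(x,2r)\le\langle y^*,F(x+rh)-F(x)\rangle\le\omega(x,r). \tag{14}$$

**Proof.** The second inequality is obvious. Denote the middle term by $d$, and put $z=x+rh/2$ and $\rho=\eta r/2$. For $z'\in B(z,\rho)$, inequality (13) applies to both segments $[x,z']$ and $[z',x+rh]$. It gives $\eta\|F(z')-F(x)\|\le d$. So $\omega(z,\rho)\le2d/\eta$. As $B(x,2r)\subset B(z,3r)$, it suffices to prove

$$\|F(w)-F(z)\|\le C\omega(z,\rho)\quad\text{for } w\in B(z,3r). \tag{15}$$

Choose a two-dimensional subspace $Z\subset Y^*$ containing a norming functional of $F(w)-F(z)$. Let $\Sigma$ be its unit sphere. Take an $\alpha/2$-net in $\Sigma$ with at most $C$ elements. Let $E$ be the span of $w-z$ and of the vectors which (A) assigns to the elements of the net. Then every element of $\Sigma$ has an adapted vector in $E$. Since $\dim E\le C$, there is a Euclidean norm on $E$ with $\|e\|\le|e|\le D\|e\|$, where $D$ depends only on $\alpha$. Put

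$$g(R)=\sup\{|\langle v^*,F(z+e)-F(z)\rangle|:v^*\in\Sigma,\ e\in E,\ |e|\le R\}.$$

Let $q\in E$, $0<|q|\le3Dr$, and put $\xi=q/|q|$. Let $\Sigma^+$ be the set of elements of $\Sigma$ having an adapted vector in $E$ whose scalar product with $\xi$ is nonnegative. The sets $\Sigma^+$ and $-\Sigma^+$ are closed and cover the connected set $\Sigma$. So they have a common element $v^*$. The vectors adapted to $v^*$ form a convex set, so one of them, say $h'\in E$, is orthogonal to $\xi$. Put

$$q_\pm=q+t(\pm h'-\eta\xi),\qquad t=\frac{\eta|q|}{\eta^2+D^2},\qquad\theta=\frac{D}{\sqrt{\eta^2+D^2}}<1.$$

Then $|q_\pm|^2\le(|q|-t\eta)^2+t^2D^2=\theta^2|q|^2$. Since $q-q_-=t(h'+\eta\xi)$ and $q_+-q=t(h'-\eta\xi)$, inequality (13) yields

$$\langle z^*,F(z+q_-)\rangle\le\langle z^*,F(z+q)\rangle\le\langle z^*,F(z+q_+)\rangle$$

for all $z^*\in Z$ with $\|z^*-v^*\|\le\eta$. For these $z^*$ we get $|\langle z^*,F(z+q)-F(z)\rangle|\le2g(\theta|q|)$.

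Taking $z^*=v^*\pm\eta w^*$ with $w^*\in\Sigma$ and subtracting, we conclude that $g(R)\le(2/\eta)g(\theta R)$ for $R\le3Dr$. A bounded number of iterations gives

$$\|F(w)-F(z)\|\le g(3Dr)\le Cg(\rho)\le C\omega(z,\rho),$$

which is (15).

By Lemma 6, $\omega$ is finite and doubling on admissible pairs. Hence Remark 1b) holds with $\omega$ in place of $m$.

Fix a unit functional $y_0^*$ and a vector $h_0$ adapted to it, and put

$$F_s(x)=\frac1s\int_0^sF(x+th_0)\,dt.$$

The next proof shows that averaging in this single direction makes $F$ Lipschitz in all directions.

**Lemma 7.** If $(x,s)$ is admissible, then $F_s(B(x,s))\supset B(F_s(x),c\,\omega(x,s))$.

**Proof.** We may assume that $w=\omega(x,s)$ is positive. Let $z\in B(x,s)$ and $0<\tau\le s$, and put $u(t)=\langle y_0^*,F(z+th_0)\rangle$. Consider

$$J=\frac1s\int_0^s\big(u(t+\tau)-u(t)\big)\,dt=\frac1s\int_0^\tau\big(u(t+s)-u(t)\big)\,dt.$$

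The second expression and (14) show that $cw\tau/s\le J\le Cw\tau/s$.

Let $h$ be adapted to a unit functional $y^*$. By (14), each of the quantities

$$u(t+\tau)-u(t),\qquad\|F(z+th_0+\tau h)-F(z+th_0)\|,\qquad\langle y^*,F(z+th_0+\tau h)-F(z+th_0)\rangle$$

is comparable with $\omega(z+th_0,\tau)$. Averaging over $t\in[0,s]$ and using the first expression for $J$, we obtain

$$\|F_s(z+\tau h)-F_s(z)\|\le Cw\tau/s,\qquad\langle y^*,F_s(z+\tau h)-F_s(z)\rangle\ge cw\tau/s. \tag{16}$$

The first of these estimates holds in the same way for every $h\in B_X$.

Given $y\ne F_s(z)$, let $z^*$ be the derivative of $\|\cdot\|_1$ at $y-F_s(z)$. Then $\|z^*\|\ge1$. Take $h$ adapted to $z^*/\|z^*\|$. By (16) and Fréchet differentiability,

$$\|y-F_s(z+\tau h)\|_1\le\|y-F_s(z)\|_1-cw\tau/s+o(\tau)\quad\text{as }\tau\to0.$$

So (C) applies to $F_s$ with $\varrho=cw/(2s)$, and the lemma follows.

**Proof of Theorem 3.** We have

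$$\|\partial_sF_s(z)\|=s^{-1}\|F(z+sh_0)-F_s(z)\|\le2\omega(z,s)/s.$$

By Lemmas 6 and 7 there is therefore $\kappa\in(0,1/2)$, depending only on $\alpha$, such that for admissible $(z,s)$

$$F_s(z)\in F_{s'}(B(z,s'))\quad\text{whenever } 1-\kappa\le s'/s\le(1-\kappa)^{-1}. \tag{17}$$

Let $B(x,r)\subset\Omega$ and $s=r/\Lambda_1$. Here $\Lambda_1$ depends only on $\alpha$ and is so large that all the pairs below are admissible and all the points below lie in $B(x,r)$. Put $s_j=(1-\kappa)^js$, so that $\sum_{j\ge0}s_j=s/\kappa$.

We first pass from $F$ to $F_s$. Applying (17) along $s_j,s_{j-1},\dots,s_0$, we find $z_j\in B(x,s/\kappa)$ with $F_s(z_j)=F_{s_j}(x)$. These values tend to $F(x)$, and $\omega(z_j,s)\ge c\,\omega(x,s)$. So Lemma 7, applied at $z_j$ for large $j$, gives

$$F_s\big(B(x,s+s/\kappa)\big)\supset B\big(F(x),c\,\omega(x,s)\big).$$

(If $\omega(x,s)=0$, this is trivial.)

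We now pass back. Let $y=F_s(x_0)$ with $x_0\in B(x,s+s/\kappa)$. By (17) there are points $x_j$ with $F_{s_j}(x_j)=y$ and $\|x_j-x_{j-1}\|\le s_j$. They converge to some $\bar x\in B(x,s+2s/\kappa)\subset B(x,r)$, and $F(\bar x)=y$ by continuity. This proves (3).

Since $\omega$ is doubling, the open set of points near which $F$ is constant is closed in $\Omega$. If $F$ is not constant, this set is therefore empty, and (3) shows that $F$ is open.

Finally, let $F$ be nonconstant and $\Omega=X$, and put $u(t)=\langle y_0^*,F(th_0)\rangle$. By (14),

$$u(2t)-u(t)\ge c\,\omega(th_0,2t)\ge c'\omega(0,1)>0\quad\text{for } t\ge1.$$

Hence $u(t)\to\infty$, and so $\omega(0,r)\to\infty$ as $r\to\infty$. Now (3) gives $F(X)=Y$.

**Remark 4.** Suppose that the operators in $\mathcal M$ are also injective. Then $\|Lh\|\ge\alpha$ for all unit $h$ and all $L\in\mathcal M$. By separation, every unit vector is adapted to some functional. So (14) gives $\|F(z)-F(x)\|\ge c\,\omega(x,\|z-x\|)$ for admissible $(x,\|z-x\|)$. For continuous mappings, this extends Kovalev's weak quasisymmetry estimate [13] to all such cones in reflexive spaces.

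**Final note.** Theorem 3 does not cover cones containing lines. We do not know whether Theorem 2 remains true, say for smooth mappings between Hilbert spaces, for every closed convex cone whose members satisfy $L(B_X)\supset\alpha\|L\|B_Y$ with a fixed $\alpha>0$.
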